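# Nonnegative multistep Newton schemes need closed-loop control to be optimal for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether feedback is needed to attain the optimal rate $O(N^{-7/2})$ for convex functions with Lipschitz Hessian. We consider schemes in which each step is a nonnegative combination of current and past regularized Newton or gradient steps, with unlimited memory. We first show that if the coefficients are fixed in advance, the worst-case error after $N$ steps is $\Omega(N^{-3.1})$ in dimension at least $N^2+2$. This holds however the output is computed from the collected data. Under an ordering condition on the coefficients, the bound becomes $\Omega(N^{-3})$, which is sharp. We then give a primal-dual algorithm with closed-loop control for linearly constrained problems. Given the Lipschitz constant and a bound on the initial distance to a saddle point, it reduces the primal-dual gap, the feasibility violation and the objective residual to $O(k^{-7/2})$ with at most $3k/2$ linear solves. Without constraints it is a scheme of the same form, so the separation is due to feedback alone.

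## 1 Introduction

### 1.1 Problem description

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces. We study
$$\min_{x\in\mathcal H} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$
where $f$ is convex with $L$-Lipschitz Hessian, $A:\mathcal H\to\mathcal G$ is bounded and linear, and $b\in\mathcal G$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. Its set $\mathcal S$ of saddle points is assumed nonempty.

Zhang, Sun, Li and Teo [1] associate a family of dynamical systems with Problem (1). The member corresponding to second-order methods is
$$\begin{cases}\dot v+\dot\tau\,\nabla_x\mathcal L(x,\lambda)=0,\qquad \dot x+\frac{\dot\tau}{\tau}(x-v)+\mu\nabla_x\mathcal L(x,\lambda)=0,\\ \dot\lambda=\frac{d}{dt}\big[\tau(Ax-b)\big],\qquad \mu=\dot\tau^2/\tau,\qquad \mu^2\|\nabla_x\mathcal L(x,\lambda)\|=1.\end{cases}\tag{2}$$
The last equation is the feedback law. They bound the primal-dual gap, the feasibility violation and the objective residual by $O(1/\tau(t))=O(t^{-7/2})$.

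The estimate $O(1/\tau)$ is equally valid for a prescribed $\tau$. Rates in continuous time therefore cannot decide whether feedback is needed, and we pose the question after discretization. For $A=0$ and $b=0$, consider the *multistep Newton scheme*
$$d_j=\big(I+\mu_j\nabla^2f(z_j)\big)^{-1}\nabla f(z_j),\qquad z_m=z_{m-1}-\sum_{j=0}^{m-1}\kappa_{mj}d_j,\qquad \mu_j,\kappa_{mj}\ge0, \tag{3}$$
for $1\le m\le N$. The choice $\mu_j=0$ gives a gradient direction. Scheme (3) covers heavy-ball and Nesterov momentum with any nonnegative schedules, sums of several momentum terms, scheduled restarts and long steps.

Let $\mathcal F(L,R)$ be the class of convex functions on $\mathcal H$ with $L$-Lipschitz Hessian and a minimizer within distance $R$ of $z_0$. We call Scheme (3) *open-loop* if its coefficients are fixed before $f$ is chosen. They may depend on $N$, $L$ and $R$.

### 1.2 Motivation and related works

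For functions with Lipschitz gradient, feedback does not improve the worst-case order: Nesterov's method [2] is open-loop and optimal. For the class $\mathcal F(L,R)$, the known results with and without feedback differ.

#### 1.2.1 Methods with closed-loop control

Nesterov [3] obtained the rate $O(N^{-3})$ with cubic regularization. Monteiro and Svaiter [4] reached $O(N^{-7/2})$, up to a logarithm, by searching for the proximal parameter. Arjevani et al. [5] proved the matching lower bound. Carmon et al. [6] and Kovalev and Gasnikov [7] removed the logarithm, using adaptive momentum and adaptively stopped inner loops, respectively.

Lin and Jordan [8] derived the Monteiro–Svaiter framework from the unconstrained version of System (2), and argued that feedback is fundamental to optimal acceleration. The extension to Problem (1) is due to [1]. The algorithm given there solves nonlinear subproblems exactly, and its proved exponent is below $3/2$.

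#### 1.2.2 Methods with open-loop control

Doikov [9] recently showed that an open-loop instance of Scheme (3) converges at the rate $O(N^{-3})$. It is natural to hope that longer memory or an irregular schedule closes the remaining gap.

Lower bounds for predetermined first-order methods appear in [10] and, for gradient descent with long steps, in [11–13]. The latter works use chains in which a long step activates a new coordinate, and we borrow this idea. Here the chain must also cope with memory, with displacement spread over many short steps, and with the Hessians seen by the method. We know of no published lower bound for Scheme (3) beyond the general one in [5].

### 1.3 Main contributions

- **The open-loop level.** If $\dim\mathcal H\ge N^2+2$, every open-loop Scheme (3), followed by any deterministic output rule, has worst-case error $\Omega(LR^3N^{-3.1})$. Under the ordering condition (5) below, the error is $\Omega(LR^3N^{-3})$. The proof uses the nonnegativity of the coefficients.
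- **The closed-loop level.** For known $L$ and $R$, a Newton discretization of System (2) solves Problem (1) at the rate $O(k^{-7/2})$ with at most $3k/2$ linear solves. Without constraints it has the form (3), with coefficients chosen by feedback.

### 1.4 Organization

Section 2 proves the lower bounds. Section 3 presents and analyzes the closed-loop algorithm. Section 4 states what remains open.

## 2 The open-loop multistep Newton scheme

In this section we fix an open-loop Scheme (3) with $z_0=0$, and set $\kappa_{mj}=0$ for $m\le j$. Intervals $[p,q)$ consist of integers. For a sequence $\nu$ on $\{0,\dots,N\}$, write $\nu[p,q)=\sum_{p\le m<q}\nu(m)$. Define
$$K_j(p,m)=\sum_{l=p}^m\kappa_{lj},\qquad B(p,m)=\sum_{p\le j<l\le m}\kappa_{lj},\qquad B(J)=B(p,q-1)\ \text{ for }J=[p,q). \tag{4}$$
We call the scheme *ordered* if
$$K_j(p,m)\,K_i(p,t)\le K_j(p,t)\,K_i(p,m)\qquad\text{for all } i<p\le j<m\le t\le N. \tag{5}$$
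Roughly, newer directions fade no faster than older ones.

We define *sources* and *admissible pairs* by a joint finite recursion.

- The sequence $\delta=(1,0,\dots,0)$ is a source.
- Let $J=[p,q)\subset[0,N)$ be nonempty and let $c>0$. The pair $(J,c)$ is admissible if some source $\nu$ satisfies
$$\frac{B(p,m)}{c}+\sqrt{\frac{|J|}{c}}\le\nu[p,m+1)\qquad\text{for all }m\in J. \tag{6}$$
- Each admissible pair generates a source, equal to $\frac1{2c}\sum_{j\in J}\kappa_{mj}$ for $m\ge q$ and to $0$ for $m<q$.

Condition (6) will ensure that a one-sided penalty of slope $1/c$ stays active throughout $J$. The generated source measures the motion that this penalty causes in a new coordinate.

Suppose that admissible pairs $(J_i,c_i)$, with $J_i=[p_i,q_i)$ and generated sources $\nu_i$, partition $[p,m)$. Sorting the terms of (4) by $j$ gives
$$B(p,m)=\sum_i\big(B(J_i)+2c_i\,\nu_i[q_i,m+1)\big). \tag{7}$$
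We will find partitions with small total cost $\sum_i c_i$. By (7), the scheme then either moves too slowly or overshoots on one of the penalties.

Put $\alpha=31/10$ and $\varphi(u)=u+u(1-u)/4$. On $[0,1]$, the function $\varphi$ is concave and $\varphi'\ge3/4$.

**Lemma 2.1.** *If $0<u<1$ and $u\le w\le\varphi(u)$, then*
$$\frac{u^\alpha}{w^2}+\frac{(1-u)^\alpha}{(1-w)^2}\le1\qquad\text{and}\qquad u^\alpha\big(2-\varphi(u)\big)\le\varphi(u)^3.$$

*Proof.* The first expression is convex in $w$, so we check the endpoints. At $w=u$ it equals $u^{1.1}+(1-u)^{1.1}\le1$. At $w=\varphi(u)$, the inequality $r^{1/10}\le(9+r)/10$ bounds it by
$$\frac85\left[\frac{u(9+u)}{(5-u)^2}+\frac{(1-u)(10-u)}{(4-u)^2}\right]=1-\frac{u(1-u)^2(48-11u)}{5(4-u)^2(5-u)^2}\le1.$$
For the second inequality, put $s=1-u$. Then
$$u^{1/10}(2-\varphi(u))\le\Big(1-\frac s{10}\Big)\Big(1+\frac{3s}4+\frac{s^2}4\Big)\le1+\frac{3s}4+\frac{3s^2}{16}\le\Big(1+\frac s4\Big)^3=\frac{\varphi(u)^3}{u^3}.\qquad\square$$

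We say that $[p,p+n)$ is *supplied with* $D>0$ if some source $\nu$ satisfies $\nu[p,p+t)\ge Dt/n$ for $0\le t\le n$.

**Lemma 2.2.** *Let $T=[p,p+n)\subset[0,N)$ be supplied with $D$, and put $C=2n^\alpha/D^2$. Then $T$ has a partition by admissible pairs such that*
$$\sum_ic_i\le C,\qquad \sum_i\Big(B(J_i)+2c_i\frac Dn(p+n-q_i)\Big)\le CD. \tag{8}$$

*Proof.* We use induction on $n$. Call $0<t<n$ a *splitting point* if, for $u=t/n$ and some $w\in[u,\varphi(u)]$, the interval $[p,p+t)$ is supplied with $Dw$ and $[p+t,p+n)$ is supplied with $D(1-w)$.

Given a splitting point, join the two partitions provided by induction. Their cost bounds are
$$C_1=Cu^\alpha/w^2,\qquad C_2=C(1-u)^\alpha/(1-w)^2,$$
and $C_1+C_2\le C$ by Lemma 2.1.

Consider the second sum in (8). Since $Dw/t\ge D/n$, the left part contributes at most $C_1Dw+2C_1D(1-u)$. The right part contributes at most $C_2D(1-u)$, as we see by multiplying its own inequality by $(1-u)/(1-w)\ge1$. The total is at most
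$$C_1D(1+w-u)+CD(1-u)\le CD,$$
because $C_1\le Cu^3/w^2$ and $u^2(1+w-u)\le w^2$. So (8) holds whenever a splitting point exists.

Let $\nu$ supply $T$, and put $\Phi(t)=\nu[p,p+t)/D$. There are three cases.

**Case I:** $\Phi(t)<\varphi(t/n)$ for some $0<t<n$. Put $\varphi_\omega(u)=u+\omega u(1-u)$, and take the largest $\omega$ such that $\Phi(t)\ge\varphi_\omega(t/n)$ for all $t$. Then $0\le\omega<1/4$, and equality holds at some $0<t<n$. By concavity of $\varphi_\omega$, this $t$ is a splitting point with $w=\varphi_\omega(t/n)$.

**Case II:** $\Phi(t)\ge\varphi(t/n)$ for all $t$, and some source $\nu'$ satisfies
$$\nu'[p+t,p+n)\ge D\big(1-\varphi(t/n)\big) \tag{9}$$
for some $0<t<n$. Take the largest such $t$. Then $\nu'[p+t,p+t')\ge D(\varphi(t'/n)-\varphi(t/n))$ for $t\le t'\le n$. By concavity, $t$ is a splitting point with $w=\varphi(t/n)$.

**Case III:** $\Phi(t)\ge\varphi(t/n)$ for all $t$, and (9) fails for every source and every $0<t<n$. This includes $n=1$. We show that $(T,C)$ is admissible.

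Fix $0<t<n$, and put $u=t/n$ and $w=\varphi(u)$. The interval $[p,p+t)$ is supplied with $Dw$. Take its partition, with cost bound $C_1=Cu^\alpha/w^2$, and put $t_i=q_i-p$. The failure of (9) and concavity give
$$\nu_i[q_i,p+t+1)\le D\big(1-\varphi(t_i/n)\big)\le\frac{Dw}t(t-t_i)+D(1-w).$$
By (7), the induction hypothesis and Lemma 2.1,
$$B(p,p+t)\le C_1Dw+2C_1D(1-w)=CD\,\frac{u^\alpha(2-w)}{w^2}\le CD\,\varphi(t/n).$$
The resulting bound also holds for $t=0$. Moreover,
$$\sqrt{n/C}\le\frac{3D}{4n}\le D\Big(\varphi\big(\tfrac{t+1}n\big)-\varphi\big(\tfrac tn\big)\Big).$$
Hence (6) holds. Since $B(T)\le CD$, the single pair $(T,C)$ satisfies (8). $\square$

**Lemma 2.3.** *If the scheme is ordered, every interval $[0,m)$ with $1\le m\le N$ has a partition by admissible pairs such that $\sum_iB(J_i)\le\sum_ic_i\le16N^3$.*

*Proof.* Put $\sigma=1/N$. We show by induction on $n$ that every $T=[p,p+n)$ supplied with $\sigma n$ has a partition with
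$$c_i=16|J_i|/\sigma^2,\qquad B(J_i)\le c_i\sigma(|J_i|-1).$$
This suffices, since $\delta$ supplies $[0,m)$ with $\sigma m$.

Suppose some source satisfies $\nu'[p+t,p+n)\ge\sigma(n-t)$ with $0<t<n$. Split $T$ at the largest such $t$. Both parts are supplied at the rate $\sigma$, and induction applies.

Otherwise, fix $0\le t<n$, partition $[p,p+t)$ by induction, and put $t_i=q_i-p$. As in (7),
$$W_t:=\sum_{p\le j<p+t}K_j(p,p+n-1)\le\frac{16}\sigma\sum_i|J_i|\big(|J_i|-1+2(n-t_i)\big)=\frac{16}\sigma\,t(2n-t-1).$$
Let $\nu$ supply $T$. Then
$$B(p,p+t)\,\nu[p,p+n)\le W_t\,\nu[p,p+t+1).$$
This is clear for $\nu=\delta$. Any other $\nu$ is generated by an interval lying before $p$, because $\nu(p)>0$, and the inequality follows by summing (5) over $i$ and $j$.

With $c=16n/\sigma^2$, we obtain
$$\nu[p,p+t+1)-\frac{B(p,p+t)}c\ge\sigma(t+1)\frac{(n-t)^2+t}{n^2}\ge\frac\sigma4=\sqrt{\frac nc}.$$
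The second inequality follows by treating $t\le n/2$ and $t>n/2$ separately. Thus $(T,c)$ is admissible, and $B(T)=W_{n-1}\le c\sigma(n-1)$. $\square$

We next turn admissible pairs into functions. For $G>0$, let
$$\psi_G(u)=\tfrac16\Big(u_+^3-2(u-\sqrt G)_+^3+(u-2\sqrt G)_+^3\Big).$$
This function is convex and nondecreasing, and $\psi_G''$ is $1$-Lipschitz. It vanishes for $u\le0$ and equals $G(u-\sqrt G)$ for $u\ge2\sqrt G$. Treating $u\le\sqrt G$ and $u\ge\sqrt G$ separately gives $\psi_G'\le4\psi_G^{2/3}$ and $\psi_G''\le2\psi_G^{1/3}$.

A *chain function* is a finite sum $f(z)=\sum_i\psi_{G_i}(\langle a_i,z\rangle-\theta_i)$ with $\|a_i\|\le\sqrt2$ and $\sum_ia_ia_i^\top\preceq4I$. It is convex and nonnegative, and
$$\nabla^2f\text{ is }6\text{-Lipschitz},\qquad\|\nabla f\|\le8f^{2/3},\qquad\|\nabla^2f\|\le8f^{1/3}. \tag{10}$$

**Lemma 2.4.** *Suppose $\kappa_{mj}=0$ for $j<N/2$. Let $([p,q),c)$ be an admissible pair generating a source $\nu\neq0$, and let $\varepsilon>0$. Then there is a chain function $f$, in dimension at most $\lceil N/2\rceil$, which vanishes at a point of norm at most $\sqrt8$ and whose iterates satisfy*
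$$f(z_m)\ge\psi_\varepsilon\big(2\nu[q,m+1)-2-\varepsilon B(0,m)\big),\qquad q\le m\le N.$$

*Proof.* Unwinding the recursion gives admissible pairs $(J_i,c_i)$, $0\le i\le\ell$, ending with the given pair. Pair $0$ satisfies (6) with $\delta$, and pair $i\ge1$ satisfies it with the source $\nu_{i-1}$ generated by pair $i-1$.

Taking $m=p_i$ in (6) shows that $p_0=0$, $c_0\ge q_0$ and $p_i\ge q_{i-1}$. Since $\nu_0\ne0$, we have $q_0>N/2$. Thus $\ell<N/2<c_0$.

*Construction.* In $\mathbb R^{\ell+1}$, put $a_i=e_i-e_{i+1}$ for $0\le i\le\ell+1$, where $e_0=e_{\ell+2}=0$. Set $G_i=1/c_i$ for $i\le\ell$, and
$$G_{\ell+1}=\varepsilon,\quad p_{\ell+1}=q,\quad\theta_0=-G_0B(J_0)-2\sqrt{G_0},\quad\theta_{\ell+1}=G_\ell B(J_\ell)+2.$$
Run the scheme using, at step $j$, only the terms with $p_i\le j$. The remaining thresholds are chosen during this run.

By (3), $d_j=\sum_i\phi_{ij}a_i$, where
$$\phi_{ij}=\psi_{G_i}'-\mu_j\psi_{G_i}''\,\langle a_i,d_j\rangle \tag{11}$$
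and the derivatives are evaluated at $\langle a_i,z_j\rangle-\theta_i$. For $j<p_i$ we set $\phi_{ij}=0$. Put $Y_i(m)=\sum_{j<l\le m}\kappa_{lj}\phi_{ij}$, so that $z_m=-\sum_iY_i(m)a_i$. Omitting the argument $m$, we have
$$\langle a_0,z_m\rangle=Y_1-Y_0,\quad\langle a_i,z_m\rangle=Y_{i-1}-2Y_i+Y_{i+1}\ \ (1\le i\le\ell),\quad\langle a_{\ell+1},z_m\rangle=Y_\ell-Y_{\ell+1}.$$
For $1\le i\le\ell$, choose $\theta_i=Y_{i-1}(p_i-1)$. This number is known before term $i$ is used.

*All $\phi_{ij}$ are nonnegative.* Fix $j$, and suppose that $M=\{i:\phi_{ij}<0\}$ is nonempty. Put $d^-=\sum_{i\in M}\phi_{ij}a_i$. By (11), $\langle a_i,d_j\rangle>0$ for $i\in M$, so $\langle d^-,d_j\rangle<0$. On the other hand, $\langle a_i,a_{i'}\rangle\le0$ for $i\ne i'$, so $\langle d^-,d_j-d^-\rangle\ge0$. This is a contradiction. In particular, every $Y_i$ is nonnegative and nondecreasing.

*For $i\le\ell$, we have $\phi_{im}=G_i$ on $J_i$.* We use induction on $i$, and then on $m\in J_i$. The hypothesis gives $Y_i(m)=G_iB(p_i,m)$. For $i=0$, the argument of $\psi_{G_0}$ is at least $2\sqrt{G_0}$ by the choice of $\theta_0$. For $i\ge1$, condition (6) gives
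$$\langle a_i,z_m\rangle-\theta_i\ge2\nu_{i-1}[p_i,m+1)-2G_iB(p_i,m)\ge2\sqrt{G_i}.$$
In both cases (11) yields $\phi_{im}=G_i$.

*The run coincides with the run on the full sum $f$.* If $1\le i\le\ell+1$ and $m<p_i$, then $\langle a_i,z_m\rangle=Y_{i-1}(m)\le\theta_i$. So every omitted term has zero gradient and Hessian at $z_m$.

*The last term.* If $\phi_{\ell+1,j}>\phi_{\ell j}$, then $\langle a_{\ell+1},d_j\rangle>0$, and (11) gives $\phi_{\ell+1,j}\le\varepsilon$. Hence $\phi_{\ell j}-\phi_{\ell+1,j}\ge-\varepsilon$ for all $j$. This difference equals $G_\ell$ on $J_\ell$. For $m\ge q$, it follows that
$$\langle a_{\ell+1},z_m\rangle\ge G_\ell B(J_\ell)+2\nu[q,m+1)-\varepsilon B(0,m),$$
which gives the stated bound.

*A zero of $f$.* Take the point with first coordinate $-\theta_0\le2$ and all other coordinates $2\sqrt{G_0}\le2$. Every argument is nonpositive there, since $\theta_1\ge G_0B(J_0)$, $\theta_i\ge0$ for $i\ge1$, and $\theta_{\ell+1}\ge2$. Its squared norm is at most $4+4\ell/c_0\le8$. $\square$

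We can now prove the main result. An *output rule* is any map sending the values, gradients and Hessians at $z_0,\dots,z_N$ to a point $\hat z\in\mathcal H$.

**Theorem 2.1.** *There is an absolute constant $c_*>0$ with the following property. Let $N\ge1$, $L,R>0$ and $\dim\mathcal H\ge N^2+2$. For every open-loop Scheme (3) and every output rule, some $f\in\mathcal F(L,R)$ satisfies*
$$f(\hat z)-\min f\ge c_*\frac{LR^3}{N^{3.1}}.$$
*If the scheme is ordered, $N^{3.1}$ can be replaced by $N^3$.*

*Proof.* Running the scheme on $\beta f(\cdot/\rho)$ is equivalent to running it on $f$ with all $\mu_j,\kappa_{mj}$ multiplied by $\beta/\rho^2$. It therefore suffices to treat one fixed pair $(L,R)$.

Prepend $N$ idle steps with zero coefficients. This preserves (5) and makes Lemma 2.4 applicable with horizon $2N$. Put $C=2(2N)^\alpha$, or $C=16(2N)^3$ in the ordered case, and let $\varepsilon=1/(32C)$.

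*Step 1: a function on which every iterate is poor.* On the scalar function $\psi_\varepsilon(2-\xi)$, the iterates are $\xi_m=\varepsilon B(0,m)\le1/4$ as long as $B(0,m)<8C$. Their values are at least $\varepsilon/2$.

The other indices belong to the sets
$$M_k=\{m:\ 8C\cdot16^k\le B(0,m)<8C\cdot16^{k+1}\},\qquad k\ge0.$$
At most $N$ of these sets are nonempty. Fix one, and let $m_k=\min M_k$. Multiply all coefficients by $2^{-k}$, and write $B'=2^{-k}B$.

For this rescaled scheme, $[0,m_k)$ has a partition with $\sum_ic_i\le C$ and $\sum_iB'(J_i)\le C$. This follows from Lemma 2.2 with the source $\delta$ and $D=1$, or from Lemma 2.3. Since $B'(0,m_k)\ge8^{k+1}C$, identity (7) gives a pair with
$$2\nu_i[q_i,m_k+1)\ge8^{k+1}-1.$$
Apply Lemma 2.4 to this pair, obtaining $f_k$. For $m\in M_k$ we have $\varepsilon B'(0,m)<4\cdot8^k$. So the value of $f_k$ at the $m$-th iterate of the rescaled scheme is at least $\psi_\varepsilon(8^k)\ge8^k\varepsilon/2$.

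Consequently, the original scheme has values at least $\varepsilon/2$ on $8^{-k}f_k(2^k\,\cdot)$ for all $m\in M_k$. This is again a chain function, with a zero of squared norm at most $8\cdot4^{-k}$.

Let $f$ be the sum of all these functions, including the scalar one, on mutually orthogonal subspaces. The scheme acts on the summands independently. Thus $f$ is a chain function of at most $N^2+1$ variables with
$$f(z_m)\ge\varepsilon/2\ \text{ for all }m,\qquad f(z^*)=0\ \text{ for some }z^*\text{ with }\|z^*\|^2\le4+\tfrac{32}3. \tag{12}$$

*Step 2: hiding the minimizer.* Fix a smooth convex $\vartheta$ with $\vartheta(r)=1$ for $r\le1/2$ and $\vartheta(r)=r$ for $r\ge3/2$. The function $\Theta(s,t)=t\vartheta(s/t)$ is convex and nondecreasing in both variables on $s\ge0$, $t>0$, and $\Theta(s,t)\ge t$. With one more coordinate $\zeta$, define the convex functions
$$\chi(\zeta)=\frac\varepsilon9+\psi_{\varepsilon/9}(2-\zeta),\qquad F_\pm(z,\zeta)=\Theta\big(f(z),\chi(\pm\zeta)\big).$$

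The first derivatives of $\Theta$ lie in $[0,1]$. Those of order $k=2,3$ are $O(t^{1-k})$ and vanish unless $s\le3t/2$. In that region, by (10), the gradients of $f$ and $\chi$ are $O(t^{2/3})$ and their Hessians are $O(t^{1/3})$, where $t=\chi(\pm\zeta)$.

The map $\nabla^2F_\pm$ is locally Lipschitz. By the chain rule, its derivative along any line is almost everywhere
$$O\big(1+t^{-1}t^{2/3}t^{1/3}+t^{-2}t^2\big)=O(1).$$
So $\nabla^2F_\pm$ is Lipschitz with an absolute constant. Moreover, $\min F_\pm=\varepsilon/9$ is attained at $(z^*,\pm2)$, which has norm below $5$.

We have $2\varepsilon/9<\chi(0)<\varepsilon/3$. By (12), both $F_+$ and $F_-$ coincide with $f$ near every $(z_m,0)$. They therefore produce the same data and the same output $(\hat z,\hat\zeta)$. For one of the two signs, $\pm\hat\zeta\le0$, and then
$$F_\pm(\hat z,\hat\zeta)-\min F_\pm\ge\chi(0)-\frac\varepsilon9\ge\frac1{288\,C}.$$
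This proves both assertions. $\square$

**Remark 2.1.** Since the output rule is arbitrary, selecting the best iterate, averaging with signed weights or minimizing a model built from the data cannot restore the optimal rate.

We record two special cases. The first is the inertial scheme
$$x_{k+1}=z_k-\eta_kd_k,\qquad z_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),\qquad x_0=z_0,\quad\eta_k,\beta_k\ge0. \tag{13}$$

**Corollary 2.1.** *Let $\dim\mathcal H\ge N^2+2$. The lower bound $c_*LR^3/N^3$ holds for every open-loop Scheme (13). It also holds for every open-loop Scheme (3) with $\kappa_{mj}=u_mv_jw_{m-j}$, where $u_m,v_j\ge0$ and $(w_n)_{n\ge1}$ is positive and log-concave.*

*Proof.* We verify (5). For (13), assume by continuity that all $\beta_k>0$, and put $\pi_l=\beta_0\cdots\beta_{l-1}$. For $i<p\le j<m$,
$$K_j(p,m)=\frac{\eta_j}{\pi_j}\sum_{l=j}^m\pi_l,\qquad K_i(p,m)=\frac{\eta_i}{\pi_i}\sum_{l=p'}^m\pi_l,$$
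where $p'=p-1$ if $i=p-1$, and $p'=p$ otherwise. Since $p'\le j$, (5) follows.

In the second case, log-concavity gives $\kappa_{lj}\kappa_{l'i}\le\kappa_{l'j}\kappa_{li}$ for $i<j$ and $l<l'$. Sum this over $p\le l\le m<l'\le t$. $\square$

**Remark 2.2.** Doikov [9, Corollary 1] proves $f(x_N)-\min f\le 27LR^3/(2N(N+1)(N+2))$ on $\mathcal F(L,R)$ for (13) with
$$\eta_k=\mu_k=\frac{(k+1)(k+2)}{3LR(k+3)},\qquad\beta_k=\frac k{k+4}.$$
Hence the optimal open-loop exponent is exactly $3$ for ordered schemes, and lies in $[3,3.1]$ for Scheme (3) in general.

## 3 The closed-loop primal-dual Newton algorithm

In this section we return to Problem (1). The dual equation of System (2) is solved by $\lambda=\tau(Ax-b)$. We therefore put
$$F_\tau(x)=f(x)+\frac\tau2\|Ax-b\|^2,\qquad\text{so that}\qquad\nabla F_\tau(x)=\nabla_x\mathcal L\big(x,\tau(Ax-b)\big).$$
Fix $(x^*,\lambda^*)\in\mathcal S$ and $R>0$ with $\|x_0-x^*\|^2+\|\lambda^*\|^2\le R^2$.

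As in [7], we prescribe the outer time scale and let feedback govern an inner loop. As in [6], we adjust the regularization of a Newton step until a test is passed. The update of $v_k$ is arranged so that all coefficients stay nonnegative.

**Algorithm 1: Closed-loop primal-dual Newton algorithm (CPDNA)**

**Initialization:** Set $v_0=x_0$, $\lambda_0=0$ and $\tau_k=k^{7/2}/(2000LR)$.

**For** $k=0,1,\dots$:

- **Step 1:** Compute
$$\gamma_k=\tau_{k+1}-\tau_k,\qquad\eta_k=\frac{\gamma_k^2}{\tau_{k+1}},\qquad y_k=\frac{\tau_kx_k+\gamma_kv_k}{\tau_{k+1}}.$$
Set $F=F_{\tau_{k+1}}$, $z=y_k$, $P=0$ and $\rho=\eta_k$.
- **Step 2:** While $\rho>0$, take the first $\mu$ among $\rho,\rho/2,\rho/4,\dots$ for which
$$s=-\mu\big(I+\mu\nabla^2F(z)\big)^{-1}\nabla F(z)\qquad\text{satisfies}\qquad16L^2\eta_k\mu\|s\|^2\le1. \tag{14}$$
Then set $z\leftarrow z+s$, $P\leftarrow P+\mu\nabla F(z)$ and $\rho\leftarrow\rho-\mu$, in this order.
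- **Step 3:** Update the primal and dual variables:
$$x_{k+1}=z,\qquad v_{k+1}=v_k+x_{k+1}-y_k-\frac{\tau_k}{\gamma_k}P,\qquad\lambda_{k+1}=\tau_{k+1}(Ax_{k+1}-b).$$

**Lemma 3.1.** *Step 2 terminates. Let $\mu_i,s_i,z_i$, $1\le i\le r$, be its accepted parameters, steps and resulting points, and put $g_i=\nabla F(z_i)$. Then Step 2 solves at most $1+128L^2\eta_k^2\sum_i\|s_i\|^2$ linear systems, and*
$$S:=\sum_i\mu_i\big(F(z_i)-F(z_r)+\langle g_i,y_k-z_i\rangle\big)\ge\frac12\|P\|^2+\frac15\sum_i\|s_i\|^2.$$

*Proof.* Write $\eta=\eta_k$ and $z_0=y_k$. Test (14) holds for all small $\mu$. Put $\xi_i=\mu_ig_i+s_i$. Taylor's formula and (14) give
$$\|\xi_i\|\le\frac L2\mu_i\|s_i\|^2\le\frac18\sqrt{\mu_i/\eta}\,\|s_i\|. \tag{15}$$
By convexity, $F(z_{i-1})-F(z_i)\ge-\langle g_i,s_i\rangle\ge\frac78\|s_i\|^2/\mu_i$.

Suppose step $i$ needs $h\ge1$ halvings. Then $\mu_i\le2^{-h}\eta$, and the rejected step with parameter $2\mu_i$ has norm at most $2\|s_i\|$. Hence its $h+1$ solves satisfy
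$$h+1\le2^h<128L^2\eta^2\|s_i\|^2.$$
Each such step lowers $F$ by a fixed amount, while $F\ge f(x^*)-\|\lambda^*\|^2/(2\tau_{k+1})$. A step without halving ends the loop. This proves termination and the count.

Put $\Delta_j=\sum_{i\ge j}\|s_i\|^2/\mu_i$. Since $\sum_i\mu_i=\eta$, (15) and the Cauchy–Schwarz inequality give
$$\sum_{i\ge j}\mu_i\|g_i\|\le\tfrac98\sqrt{\eta\Delta_j},\qquad\|\xi_j\|\le\tfrac18\mu_j\sqrt{\Delta_j/\eta}.$$
Using $y_k-z_i=\sum_{j\le i}(\mu_jg_j-\xi_j)$, we obtain
$$S\ge\frac78\sum_j\mu_j\Delta_{j+1}+\frac12\|P\|^2+\frac12\sum_j\|\mu_jg_j\|^2-\frac9{64}\sum_j\mu_j\Delta_j.$$
Finally, $\mu_j\Delta_j=\|s_j\|^2+\mu_j\Delta_{j+1}$, $\|\mu_jg_j\|\ge\frac78\|s_j\|$, and $\frac{49}{128}-\frac9{64}>\frac15$. $\square$

**Theorem 3.1.** *For every $k\ge1$, the first $k$ iterations of CPDNA solve at most $3k/2$ linear systems, and*
$$\mathcal L(x_k,\lambda^*)-\mathcal L(x^*,\lambda^*)\le\frac{1000LR^3}{k^{7/2}},\qquad\|Ax_k-b\|\le\frac{4000LR^2}{k^{7/2}},\qquad|f(x_k)-f(x^*)|\le\frac{5000LR^3}{k^{7/2}}.$$

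*Proof.* We use the energy of [1],
$$\begin{aligned}E_k&=\tau_k\big(\mathcal L(x_k,\lambda^*)-\mathcal L(x^*,\lambda^*)\big)+\tfrac12\|v_k-x^*\|^2+\tfrac12\|\lambda_k-\lambda^*\|^2\\&=\tau_k\big(F_{\tau_k}(x_k)-f(x^*)\big)+\tfrac12\|v_k-x^*\|^2+\tfrac12\|\lambda^*\|^2.\end{aligned}$$
The three terms in the first line are nonnegative, and $E_0\le R^2/2$. Put $Q_k=(\tau_{k+1}/\eta_k)\sum_i\|s_i\|^2$. We prove by induction that
$$E_{k+1}+Q_k/10\le E_k. \tag{16}$$
From $\gamma_k\le7\tau_{k+1}/(2(k+1))$, we have
$$\frac{L\eta_k^2}{\tau_{k+1}}\le\frac1{10R},\qquad\frac{128L^2\eta_k^3}{\tau_{k+1}}\le\frac{k+1}{10R^2}. \tag{17}$$

Convexity of $f$ gives, for every $x$,
$$F(x)\ge F(z_i)+\langle g_i,x-z_i\rangle+\tfrac{\tau_{k+1}}2\|A(x-z_i)\|^2.$$
Add these inequalities at $x=x_k$ and $x=x^*$ with weights $\tau_k$ and $\gamma_k$. The quadratic terms sum to at least $\frac12\tau_k\gamma_k\|Ax_k-b\|^2=\tau_k(F-F_{\tau_k})(x_k)$. Thus
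$$\tau_kF_{\tau_k}(x_k)+\gamma_kf(x^*)\ge\tau_{k+1}\big(F(z_i)+\langle g_i,y_k-z_i\rangle\big)-\gamma_k\langle g_i,v_k-x^*\rangle.$$

Let $\hat v=v_k-(\gamma_k/\eta_k)P$, and let $\hat E$ be $E_{k+1}$ with $\hat v$ in place of $v_{k+1}$. Average the last inequality with weights $\mu_i/\eta_k$ and apply Lemma 3.1. Since $(\gamma_k/\eta_k)^2=\tau_{k+1}/\eta_k$, we get
$$\hat E+Q_k/5\le E_k\le R^2/2.$$
In particular, $\|\hat v-x^*\|\le R$ and $Q_k\le5R^2/2$.

Now $v_{k+1}-\hat v=\sum_i\xi_i$. By (15) and (17), its norm is at most $Q_k/(20R)\le R/8$. Hence $E_{k+1}\le\hat E+Q_k/10$, which proves (16).

It follows that $\sum_kQ_k\le5R^2$. By Lemma 3.1 and (17), iteration $j$ uses at most $1+(j+1)Q_j/(10R^2)$ solves. Summing over $j<k$ gives at most $3k/2$.

Finally, $E_k\le R^2/2$ bounds the gap by $R^2/(2\tau_k)$. It also gives $\|\lambda_k\|\le2R$, so $\|Ax_k-b\|\le2R/\tau_k$. The objective residual is at most the gap plus $\|\lambda^*\|\|Ax_k-b\|$. $\square$

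**Corollary 3.1.** *For $N\ge3$, Scheme (3) with coefficients chosen by feedback attains error at most $1000LR^3/\lfloor N/3\rfloor^{7/2}$ on $\mathcal F(L,R)$.*

*Proof.* Run CPDNA with $A=0$, $b=0$ and $\lambda^*=0$. Each accepted step uses one Newton direction and then one gradient direction, so $k$ iterations use at most $3k$ directions. Moreover,
$$v_{k+1}-x_{k+1}=\frac{\tau_k}{\tau_{k+1}}(v_k-x_k)-\frac{\tau_k}{\gamma_k}P,\qquad y_k-x_k=\frac{\gamma_k}{\tau_{k+1}}(v_k-x_k).$$
So every move is minus a nonnegative combination of directions already computed. With zero moves inserted where a point is used twice, the visited points obey (3). $\square$

**Remark 3.1.** The unconstrained rate $O(k^{-7/2})$ is known [6, 7]. Theorem 3.1 realizes the continuous-time rate of [1] for Problem (1) using linear systems only. Corollary 3.1 shows that the barrier in Theorem 2.1 comes from fixing the coefficients in advance, since the form (3) itself permits the optimal rate.

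## 4 Conclusion

For multistep Newton schemes with nonnegative coefficients, the optimal dimension-free exponent is $7/2$ with closed-loop control. With open-loop control it lies between $3$ and $3.1$, and it equals $3$ for ordered schemes.

Two questions remain open. We have not determined whether an unordered schedule can exceed the exponent $3$. Our lower bound also does not cover negative coefficients $\kappa_{mj}$, which arise in extragradient schemes that discard part of their predictor step.
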